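# The Cost of Removing Positive and Negative Cycles from Logic Programs with Three-Valued Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite ground normal logic program has a unique regular model if its dependency graph has no positive cycle, and only 2-valued regular models if this graph has no negative cycle. We ask what it costs to rewrite a program that satisfies these conclusions into one that satisfies the hypotheses. Our programs have input atoms, which may be true, false or undefined. A program is *determinate* if every input gives a unique regular model, and this model is 2-valued on 2-valued inputs. A *rewriting* may add atoms but must preserve this model for all 3-valued inputs. It is *faithful* if its own regular model is always unique. We prove three results:

1. For every $h$, some determinate programs with only $h$ cycles, all positive, need exponential size to be rewritten with fewer than $h$ disjoint positive cycles.
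2. Negative cycles can be removed faithfully from a determinate program $P$ in size $O(2^{|U^+|}|P|^3)$, where $U^+$ is a *positive* feedback vertex set. The base 2 is optimal for faithful rewritings.
3. For every $h$, some determinate programs with a negative feedback vertex set of size $h$ need exponential size to be rewritten faithfully with a smaller one.

Here exponential means $2^{|P|^{\Omega(1)}}$ for fixed $h$. The lower bounds rely on undefined inputs and use no complexity assumption.

**Keywords:** logic programming, regular model, dependency graph, feedback vertex set, succinctness, monotone circuit

## 1 Introduction

The cycles of the dependency graph constrain the regular models of a normal logic program. Extending work of You and Yuan [22], Trinh, Benhamou, Soliman and Fages [19] proved the following for finite ground programs (see also [20]). Without negative cycles, all regular models are 2-valued. Without positive cycles, the regular model is unique. A positive feedback vertex set $U^+$ limits the number of regular models to $3^{|U^+|}$, and to $2^{|U^+|}$ for tight programs. Small feedback vertex sets also make reasoning tractable [3, 4].

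These conditions are sufficient but not necessary. When a well-behaved program violates them, the offending cycles might be an accident of its presentation, or they might be needed to keep it small. We therefore ask: *can a program that always has one regular model be rewritten so that its dependency graph certifies its good behaviour, and at what cost in size?* To our knowledge, this question has not been studied. It only makes sense for programs with inputs, since a single model can simply be listed. Under the regular semantics, the rules that supply an input may leave it undefined, so inputs take three values.

The closest earlier results are of two kinds. In logic programming, Janhunen [7] compares classes of programs by means of faithful translations. Lifschitz and Razborov [10] show, under a complexity assumption, that programs cannot be translated into small propositional formulas without new atoms. Lin and Zhao [11] show that one negative cycle already makes the existence of a stable model NP-complete. In circuit complexity, Ikenmeyer et al. [6] prove unconditional exponential lower bounds for acyclic circuits in Kleene's logic, by extracting monotone circuits from them. We borrow that idea. Their criterion, however, concerns the inputs that approximate one fixed 2-valued input, and on such inputs the programs we study are always easy (Remark 1).

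Call a program *determinate* if it has a unique regular model for every 3-valued input, and this model is 2-valued for 2-valued inputs. Every determinate program has an acyclic rewriting (Proposition 11). Our results concern size, for rewritings that are correct on all 3-valued inputs.

1. There are determinate programs with exactly $h$ cycles, all positive, whose rewritings must keep $h$ disjoint positive cycles or grow exponentially (Theorem 12).
2. Negative cycles can be removed from a determinate program at the cost of a factor $2^{|U^+|}$ and a polynomial (Theorem 13). The base 2 cannot be lowered if the regular model, auxiliary atoms included, must stay unique (Theorem 14).
3. Under the same unicity requirement, lowering the size of a negative feedback vertex set from $h$ to $h-1$ can force exponential growth, for every $h$ (Theorem 14).

The two signs thus behave differently. Removing a single positive cycle can be exponentially expensive, whereas removing all negative cycles is cheap whenever few atoms meet the positive ones.

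Section 2 fixes the definitions. Section 3 relates cycles to monotone computation. Section 4 proves the main results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Normal logic programs with inputs

A *program* $P$ consists of a finite set $\mathrm{atom}(P)$, a finite set of rules
$$a\leftarrow b_1,\dots,b_m,{\sim}b_{m+1},\dots,{\sim}b_l$$
over these atoms, and a set $X\subseteq\mathrm{atom}(P)$ of *input atoms* that head no rule. Its size $|P|$ is the number of atoms plus the number of atom occurrences in rules.

The *dependency graph* $\mathrm{dg}(P)$ has a positive arc from $b$ to $a$ if $b$ is in the positive body of a rule for $a$, and a negative arc if $b$ is negated in such a rule. A cycle is *positive* or *negative* according as its number of negative arcs is even or odd. A positive (negative) *feedback vertex set* meets all positive (negative) cycles. A *choice cycle* is a positive cycle with at least one negative arc; these are the directed bad even cycles of [4]. Disjoint means vertex-disjoint.

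Two sets of literals are *compatible* if no literal of one has its complement in the other. A set is *consistent* if it is compatible with itself. We identify a 3-valued interpretation with the consistent set of literals that it makes true. *Regular models* are then the $\subseteq$-maximal stable partial models [15, 19].

An *input* is a 3-valued interpretation $\alpha$ of $X$. The program $P[\alpha]$ adds to $P$ the fact $x$ for each true input atom, and the rule $x\leftarrow{\sim}x$ for each undefined one. The *input part* of a set of literals is its restriction to $X$.

**Definition 1.** $P$ is *determinate* if $P[\alpha]$ has a unique regular model $\mathrm{reg}_P(\alpha)$ for every input $\alpha$, and this model is 2-valued whenever $\alpha$ is.

**Definition 2.** A *rewriting* of a determinate program $P$ is a program $Q$ with the same input atoms and with $\mathrm{atom}(Q)\supseteq\mathrm{atom}(P)$, such that for every input $\alpha$, every regular model of $Q[\alpha]$ restricts to $\mathrm{reg}_P(\alpha)$. It is *faithful* if every $Q[\alpha]$ has a unique regular model.

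**Example 1.** Let $x$ be the input atom of
$$P_1=\{y\leftarrow x;\ \ y\leftarrow{\sim}x;\ \ y\leftarrow{\sim}z;\ \ z\leftarrow{\sim}y\}.$$
For each of the three inputs, the unique regular model makes $y$ true and $z$ false. So $P_1$ is determinate despite its positive cycle. Deleting the third rule removes the cycle and changes nothing on 2-valued inputs. The result is not a rewriting, because $y$ becomes undefined when $x$ is.

### 2.2 Circuits and equations

A *circuit* is acyclic and uses constants, $\neg$, and binary $\wedge$ and $\vee$. It is *monotone* if it has no $\neg$. On 3-valued arguments it is evaluated in Kleene's logic: $\wedge$ and $\vee$ are minimum and maximum for $\mathbf f<\mathbf u<\mathbf t$, and $\neg\mathbf u=\mathbf u$. A defined value persists when more arguments become defined. When a monotone circuit reads a set of literals, consistent or not, it receives one bit per literal.

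Consider equations $w=F_w(X,W)$ for $w\in W$, where the $F_w$ are outputs of a circuit. *The program of the equations* has input atoms $X$, the atoms $W$, and one atom per gate. Its rules are as follows, with fresh primed atoms each time.

| Gate or equation | Rules |
|---|---|
| $g=\neg a$ | $g\leftarrow{\sim}a$ |
| $g=a\wedge b$ | $a'\leftarrow{\sim}a;\ \ b'\leftarrow{\sim}b;\ \ g\leftarrow{\sim}a',{\sim}b'$ |
| $g=a\vee b$ | $g'\leftarrow{\sim}a,{\sim}b;\ \ g\leftarrow{\sim}g'$ |
| $w=g$ | $w'\leftarrow{\sim}g;\ \ w\leftarrow{\sim}w'$ |

The constants are a fact and its negation. All positive bodies are empty, so the stable partial models are the 3-valued solutions of the equations, extended to the other atoms by Kleene evaluation. A cycle is positive exactly when it crosses an even number of $\neg$ gates.

We also need monotone computation with feedback. A *descending network* has nodes of four kinds: input literals, constants, binary $\wedge$ and $\vee$ gates, and *registers* with one predecessor. Cycles are allowed. The network runs in rounds.

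- In the first round, all registers hold 1.
- In each round, the gates take the least Boolean solution of their equations.
- In each later round, a register holds the value that its predecessor had in the round before.

By monotonicity, values can only decrease from round to round, so they reach a limit. The network *accepts* if a designated output node is 1 in the limit.

## 3 Programs with inputs and monotone computation

Let $I$ be any set of literals. An *$I$-proof* is a finite derivation tree whose axioms are input atoms $x\in I$, and which uses only rules whose negated atoms $b$ all satisfy $\neg b\in I$. The premises of a rule are its positive body atoms. A *weak $I$-proof* may use the input atoms $x$ with $\neg x\notin I$, and the rules whose negated atoms $b$ all satisfy $b\notin I$. Put
$$\Psi_P(I)=\{a: a\text{ has an }I\text{-proof}\}\cup\{\neg a: a\text{ has no weak }I\text{-proof}\}.$$
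This operator preserves the input part. If $I$ is consistent with input part $\alpha$, then $\Psi_P(I)$ is the least 3-valued model of the reduct of $P[\alpha]$ by $I$ [15]. Hence the stable partial models of $P[\alpha]$ are the consistent fixed points of $\Psi_P$ with input part $\alpha$.

Call $I$ *admissible* if it is consistent and $I\subseteq\Psi_P(I)$. Every input is admissible. We write $N$ for the number of atoms of the program under discussion.

**Lemma 1.**

(a) $\Psi_P$ is monotone, maps compatible pairs to compatible pairs, and has a monotone circuit of size $O(|P|^2)$.

(b) If $I$ is admissible, then $I^*=\Psi_P^N(I)$ is a stable partial model containing $I$. The union of two compatible admissible sets is admissible.

(c) $P[\alpha]$ has a unique regular model iff its stable partial models are pairwise compatible. In that case, this model contains every admissible set whose input part is contained in $\alpha$.

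*Proof.* (a) Enlarging $I$ adds proofs and removes weak proofs. If $I$ and $J$ are compatible, every $I$-proof is a weak $J$-proof, and the same holds with $I$ and $J$ exchanged. So the images are compatible. The statements "$a$ has a proof of height at most $t$" and "$a$ has no weak proof of height at most $t$" are obtained from $I$ and the statements for $t-1$ with $O(|P|)$ monotone gates in total. Height $N$ suffices.

(b) By (a), the iterates of $I$ increase and remain consistent, so they stabilize within $N$ steps. The claim on unions follows from monotonicity.

(c) By (b), two compatible regular models lie in a common stable partial model, so they are equal. Conversely, a unique regular model contains every stable partial model for $\alpha$. This includes $(I\cup\alpha)^*$ for each admissible $I$ as in the statement. ∎

For a set $V$ of non-input atoms, let $P/V$ be obtained by deleting the rules for $V$ and declaring the atoms of $V$ to be input atoms.

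**Lemma 2.**

(a) Every stable partial model of $P[\alpha]$ is admissible for $P/V$.

(b) Let $M$ be admissible for $P$, and let $J\supseteq M$ be admissible for $P/V$. If $J$ and $M$ agree on $V$, then $J$ is admissible for $P$.

*Proof.* (a) Let $I=\Psi_P(I)$. All atoms of an $I$-proof in $P$ belong to $I$, so cutting it at the atoms of $V$ gives an $I$-proof in $P/V$. Every axiom $v\in V$ of a weak $I$-proof in $P/V$ satisfies $\neg v\notin I$, and so has a weak $I$-proof in $P$. Thus weak proofs in $P/V$ extend to weak proofs in $P$. It follows that $I\subseteq\Psi_{P/V}(I)$.

(b) The literals of $J$ on $V$ lie in $M\subseteq\Psi_P(J)$. Hence every $J$-proof in $P/V$ extends to a $J$-proof in $P$. An atom $v\in V$ in a weak $J$-proof in $P$ satisfies $\neg v\notin\Psi_P(J)$, and so $\neg v\notin J$. Cutting this weak proof at $V$ therefore gives one in $P/V$. Thus $J\subseteq\Psi_{P/V}(J)\subseteq\Psi_P(J)$. ∎

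The *literal graph* of $P$ has the arcs $b\to a$ and $\neg b\to\neg a$ for each positive arc from $b$ to $a$. It has the arcs $\neg b\to a$ and $b\to\neg a$, called negative, for each negative arc from $b$ to $a$. The next lemma is a local form of the known unicity results [4, 19, 20].

**Lemma 3.** If $J\subsetneq I$ are stable partial models for the same input, then some choice cycle consists of atoms defined in $I$ and undefined in $J$.

*Proof.* Let $L=I\setminus J$. It contains no input literal. We claim that each literal of $L$ ends a walk of the literal graph that stays in $L$ and uses a negative arc.

For an atom $a\in L$, use induction on the least height of an $I$-proof of $a$. The body literals of its last rule all lie in $I$. They do not all lie in $J$, since $a\notin J$. So one lies in $L$. If it is negative, it gives a negative arc into $a$. If it is positive, the induction hypothesis applies to it.

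For $\neg a\in L$, use induction on the least height of a weak $J$-proof of $a$. Since $a$ has no weak $I$-proof, the last rule has a negated atom $b\in I$, or a positive body atom $b$ with $\neg b\in I$. In the first case $b\in L$ gives a negative arc into $\neg a$. In the second case $\neg b\in L$, and the induction hypothesis applies.

Concatenating such walks backwards yields a closed walk in $L$ with a negative arc, and hence a cycle with a negative arc. As $L$ is consistent, its literals are on distinct atoms. Polarity changes exactly along negative arcs, so their number is even. ∎

**Lemma 4.** Suppose that $\mathrm{dg}(P)$ has no negative cycle and $P[\alpha]$ has a unique regular model. Then this model contains every set of literals $K\subseteq\Psi_P(K)$ with input part $\alpha$.

*Proof.* By Lemma 1(c), it suffices to show that $K$ is consistent. Let $A(\ell)$ consist of the literal $\ell$ and its ancestors in the literal graph. Whether $\ell\in\Psi_P(I)$ depends only on $I\cap A(\ell)$. Hence $K_\ell=K\cap A(\ell)$ satisfies $K_\ell\subseteq\Psi_P(K_\ell)$.

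Suppose that $K$ contains both literals on some atom. Choose such an atom $a$ with the fewest ancestors in $\mathrm{dg}(P)$, counting $a$ itself. Let $\ell\in\{a,\neg a\}$.

If $K_\ell$ contained both literals on an atom $b$, there would be walks of both signs from $b$ to $a$. By the choice of $a$, there would also be a walk from $a$ to $b$. One of the resulting closed walks would have an odd number of negative arcs, and would contain a negative cycle.

So $K_a$ and $K_{\neg a}$ are both admissible. They contain $a$ and $\neg a$ respectively, contradicting Lemma 1(c). ∎

**Lemma 5.** If $\mathrm{dg}(P)$ has no negative cycle, there is a descending network with $O(|P|)$ nodes, including one for each literal, with the following property. Whenever $P[\alpha]$ has a unique regular model, the literals that are 1 in the limit on $\alpha$ form this model.

*Proof.* For a non-input atom $a$, let node $a$ be the disjunction, over the rules for $a$, of the conjunction of their body literals. Let node $\neg a$ be a register. Its predecessor is the conjunction, over these rules, of the disjunction of the complements of their body literals.

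Let $K$ be the limit and $M$ the regular model. Since gates take least solutions, every atom in $K$ has a $K$-proof. If $\neg a\in K$ and $a$ is not an input atom, every rule for $a$ has a body literal whose complement is in $K$. By induction on height, no atom $a$ with $\neg a\in K$ has a weak $K$-proof. Thus $K\subseteq\Psi_P(K)$, and $K\subseteq M$ by Lemma 4.

Conversely, the negative literals of $M$ are 1 in the first round. If they are 1 in some round, so are the positive literals of $M$, which have $M$-proofs. Every rule for an atom false in $M$ has a body literal false in $M$. So the negative literals of $M$ are 1 in the next round too. Hence $M\subseteq K$. ∎

**Lemma 6.** Suppose that for every 2-valued input $\xi$, a system of equations has a 2-valued solution that contains every solution for every input $\alpha\subseteq\xi$. Then its program is determinate.

*Proof.* By persistence of Kleene values, the corresponding stable model contains all stable partial models for all $\alpha\subseteq\xi$. Every input extends to some $\xi$, so Lemma 1(c) applies. ∎

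## 4 Rewriting results

### 4.1 Preparations

We use four published results.

**Theorem 7** (Mukaidono [13]; see [6, Proposition 3.1]). A 3-valued function is computed by a circuit iff it is defined on all 2-valued arguments and its defined values persist when more arguments become defined.

**Theorem 8** (Tardos [18]). There are monotone Boolean functions $\varphi_n$ of $n$ variables that have circuits of size $n^{O(1)}$ but require monotone circuits of size $2^{n^{\Omega(1)}}$.

**Theorem 9** (a special case of Guruswami and Sudan [5]). Given $n$ distinct points of $\mathbb F_q^2$ and integers $d,t$ with $t\ge2\sqrt{dn}$, one can list in time polynomial in $q$ all polynomials of degree less than $d$ whose graphs contain at least $t$ of the points.

**Theorem 10** (Janson's inequality [8, Theorem 2.14]). Choose the elements of a finite set independently with probability $p$. For a family $\mathcal L$ of non-empty subsets, let $\mu=\sum_{L\in\mathcal L}p^{|L|}$. Let $\Delta=\sum p^{|L\cup L'|}$, summed over ordered pairs of intersecting members, equal ones included. The probability that no member is entirely chosen is at most $\exp(-\mu^2/(2\Delta))$.

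### 4.2 Existence of acyclic rewritings

**Proposition 11.** Every determinate program has a faithful rewriting with an acyclic dependency graph.

*Proof.* By Lemma 1(c), $\alpha\subseteq\beta$ implies $\mathrm{reg}_P(\alpha)\subseteq\mathrm{reg}_P(\beta)$. So Theorem 7 gives, for each non-input atom $a$, a circuit $F_a(X)$ for its value in the regular model. Take the program of the equations $a=F_a(X)$. ∎

Both graphical conditions can therefore always be met, and only the size is in question.

### 4.3 Lower bound for removing positive cycles

**Theorem 12.** There is a constant $\delta>0$ such that, for all large $n$ and all $h\ge1$, some determinate program $P$ of size $h\cdot n^{O(1)}$ has the following properties.

- $\mathrm{dg}(P)$ has exactly $h$ cycles, and they are positive and disjoint.
- Every rewriting of $P$ of size at most $2^{n^\delta}$, faithful or not, has $h$ disjoint choice cycles.

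The construction feeds a latch with two mutually exclusive conditions, of the kind used in monotone interpolation [9].

*Proof.* Let $\varphi=\varphi_n$ be as in Theorem 8. Take three vectors $a,x,b$ of $n$ input atoms each, and define
$$E^+=\varphi(a)\wedge\bigwedge_i(\neg a_i\vee x_i),\qquad E^-=\neg\varphi(b)\wedge\bigwedge_i(\neg x_i\vee b_i).$$
Consider the single equation
$$y=(E^+\wedge y)\vee\neg E^-.$$
Its program has exactly one cycle, which is positive.

On a 2-valued input $\xi$, the conditions $E^+$ and $E^-$ are not both true, because $a\le x\le b$ implies $\varphi(a)\le\varphi(b)$. So $y=\neg E^-(\xi)$ is a solution. Now take a solution for $\alpha\subseteq\xi$.

- If $y=\mathbf t$, then $E^+(\alpha)=\mathbf t$ or $E^-(\alpha)=\mathbf f$. In both cases $E^-(\xi)=\mathbf f$.
- If $y=\mathbf f$, then $E^-(\alpha)=\mathbf t$, and so $E^-(\xi)=\mathbf t$.

By Lemma 6, the program is determinate. Let $P$ consist of $h$ disjoint copies of it, with outputs $y_1,\dots,y_h$.

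For $s\in\{0,1\}^n$, define an input $\theta_s$ of one copy.

- If $\varphi(s)=1$, set $a=s$, and make $x_i$ true whenever $s_i=1$.
- If $\varphi(s)=0$, set $b=s$, and make $x_i$ false whenever $s_i=0$.

All other input atoms of the copy are undefined. In the first case $E^+=\mathbf t$, and in the second $E^-=\mathbf t$. Thus $y=\varphi(s)$ is a solution, and it is the value of $y$ in the regular model.

Let $Q$ be a rewriting of size at most $2^{n^\delta}$. We construct stable partial models $M_0\subseteq\dots\subseteq M_h$ of $Q$, where the input part of $M_j$ concerns only the first $j$ copies. Start with $M_0=\emptyset^*$. Given $M=M_{j-1}$, place the inputs $\theta_s$ on copy $j$ and put
$$J_s=(M\cup\theta_s)^*.$$
Each $J_s$ extends to a regular model. So if $J_s$ defines $y_j$, it gives it the value $\varphi(s)$.

Suppose that every $J_s$ defines $y_j$. Consider the inconsistent set of literals on copy $j$
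$$\lambda_s=\{a_i,\neg a_i:1\le i\le n\}\cup\{x_i:s_i=1\}.$$
If $\varphi(s)=1$, then $\theta_s\subseteq\lambda_s$, so $y_j\in\Psi_Q^N(M\cup\lambda_s)$. If $\varphi(s)=0$, then $M\cup\lambda_s$ is compatible with $M\cup\theta_s$. By Lemma 1(a), $\Psi_Q^N(M\cup\lambda_s)$ is then compatible with $J_s$, which contains $\neg y_j$. Therefore
$$\varphi(s)=1\iff y_j\in\Psi_Q^N(M\cup\lambda_s).$$
This gives a monotone circuit of size $O(|Q|^3)$ for $\varphi$. For small enough $\delta$, it contradicts Theorem 8.

So some $J_s$ leaves $y_j$ undefined. Let $M_j$ be a regular model containing this $J_s$, for the same input. It defines $y_j$, so $J_s\subsetneq M_j$. Lemma 3 gives a choice cycle whose atoms are defined in $M_j$ and undefined in $M_{j-1}$. The $h$ cycles obtained in this way are disjoint. ∎

In particular, a small rewriting cannot save even one atom of a minimum positive feedback vertex set. This holds however many negative cycles, and cycles without negation, it is allowed to use.

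### 4.4 Upper bound for removing negative cycles

The first half of the next proof follows the pattern of backdoor algorithms [3, 4]: assign the feedback atoms, propagate, and prune. The second half turns the resulting monotone circuits back into a program.

**Theorem 13.** Let $P$ be determinate, and let $U^+$ be a positive feedback vertex set of $\mathrm{dg}(P)$, or any set meeting all choice cycles. Then $P$ has a faithful rewriting of size $O(2^{|U^+|}|P|^3)$ with no negative cycle.

*Proof.* We may assume that $U^+$ has no input atom. Let $M=\mathrm{reg}_P(\alpha)$. For each 2-valued assignment $\sigma$ to $U^+$, compute $I_\sigma=(\alpha\cup\sigma)^*$ in $P/U^+$. Starting from $I_\sigma$, apply the map $J\mapsto J\cap\Psi_P(J)$ a total of $N$ times. The result $J_\sigma$ is the greatest subset of $I_\sigma$ that is admissible for $P$. By Lemma 1(c), $J_\sigma\subseteq M$.

Choose $\sigma$ extending the restriction of $M$ to $U^+$. By Lemma 2(a) and Lemma 1(b), $M\cup\sigma$ is admissible for $P/U^+$. This program has no choice cycle, so Lemma 3 gives $(M\cup\sigma)^*=I_\sigma$. Hence $M\subseteq I_\sigma$, and $J_\sigma=M$.

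Thus $M=\bigcup_\sigma J_\sigma$. By Lemma 1(a), a monotone circuit of size $O(2^{|U^+|}|P|^3)$ computes $M$ from the literals of $\alpha$.

Feed this circuit with $x$ and $\neg x$ for $x\in X$, and evaluate it in Kleene's logic. A gate is then $\mathbf t$ exactly when it was 1 before. For each non-input atom $a$ of $P$, we obtain outputs $E_a^+$ and $E_a^-$ that are true exactly when $a\in M$ and $\neg a\in M$, respectively. They are never both true. They are never both false either, since one of them is true on any 2-valued extension of $\alpha$. Take the program of the equations
$$a=(E_a^+\wedge a)\vee(E_a^+\wedge\neg E_a^-)\vee(\neg E_a^+\wedge\neg E_a^-).$$

- If $E_a^+=\mathbf t$, the right side is $a\vee\neg E_a^-$. So $\mathbf t$ is a solution and $\mathbf f$ is not.
- If $E_a^-=\mathbf t$, the right side is $E_a^+\wedge a$. So $\mathbf f$ is a solution and $\mathbf t$ is not.
- Otherwise the last disjunct is $\mathbf u$ and no disjunct is $\mathbf t$. So $a=\mathbf u$.

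The values given by $M$ therefore form the greatest solution, and the program is a faithful rewriting. Its cycles pass through the first disjuncts and are positive. ∎

**Remark 1.** Fix a 2-valued input $\xi$ of a determinate program. For $\alpha\subseteq\xi$, one obtains $\mathrm{reg}_P(\alpha)$ from $\mathrm{reg}_P(\xi)$ by replacing the input part with $\alpha$ and pruning as above. This takes $O(|P|^3)$ monotone gates. A monotone lower bound below a single 2-valued input, as in [6], therefore cannot prove Theorem 12 or the next theorem.

### 4.5 Lower bound for removing negative cycles

**Theorem 14.** Let $0<\varepsilon<1$. For infinitely many $k$ and all $h\ge1$, some determinate program $P$ of size $h\cdot k^{O(1/\varepsilon)}$ has the following properties.

- $\mathrm{dg}(P)$ has a negative feedback vertex set of size $h$ and a positive feedback vertex set of size $hk$.
- In every faithful rewriting of $P$ of size at most $2^{(1-\varepsilon)k}$, every negative feedback vertex set has at least $h$ atoms.

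The case $h=1$ shows that the base 2 in Theorem 13 is optimal.

#### The program

Let $r$ be large in terms of $\varepsilon$, and put
$$q=2^r,\qquad d=\lceil q^{\varepsilon/8}\rceil,\qquad k=dr.$$
Let $c$ be the power of two with $8k\le c<16k$. Then $c$ divides $q$. There are $q^d=2^k$ polynomials $w$ of degree less than $d$ over $\mathbb F_q$. We call $G_w=\{(i,w(i)):i\in\mathbb F_q\}$ a *curve*. A set of $j\le d$ points lies on at most $q^{d-j}$ curves.

Partition each column $\{i\}\times\mathbb F_q$ into *cells* of $c$ points, so that **any two curves meet some cell in different points**. Independent uniform partitions of the columns achieve this with positive probability. Indeed, two curves differ in at least $q/2$ columns. In each of these, their points share a cell with probability $(c-1)/(q-1)\ge c/(2q)$. A pair therefore fails with probability at most $e^{-c/4}\le e^{-2k}$, and there are fewer than $2^{2k}$ pairs.

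Give each cell $\log_2c$ input atoms, whose 2-valued assignments name its points. A set of points is *thin* if it has at most one point in each cell, and is a *transversal* if it has exactly one. A thin set $S$ gives an input $\alpha_S$, which names its points and leaves the other cells undefined. The 2-valued inputs correspond to the transversals. By the choice of cells, a transversal contains at most one curve.

We use two circuits of size $q^{O(1)}$.

- The *decoder* $D(X)$ outputs the $k$ bits of $w$ if the transversal named by $X$ contains $G_w$. It outputs zeros if there is no such $w$. It exists by Theorem 9 with $n=q^2/c$ and $t=q$, since $c\ge4d$.
- The *checker* is
$$C(X,W)=\bigwedge_{i\in\mathbb F_q}\ \bigvee_{v\in\mathbb F_q}\big([w(i)=v]\wedge z_{i,v}\big).$$
Here $W=(w_1,\dots,w_k)$ encodes $w$, the test $[w(i)=v]$ is a circuit on $W$, and $z_{i,v}$ is the conjunction of the input literals naming $(i,v)$.

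Let $P_0$ be the program of the equations
$$w_b=(C\wedge w_b)\vee(\neg C\wedge D_b)\qquad(1\le b\le k),$$
and let $y$ be the atom of the shared output gate of $C$. Every cycle meets $W$. The only cycles avoiding $y$ are the $k$ positive cycles through the first disjuncts. So $W$ is a positive feedback vertex set, and $\{y\}$ is a negative one.

**Lemma 15.** $P_0$ is determinate. Its regular model makes $y$ true on every input $\alpha_{G_w}$, and false on $\alpha_T$ for every transversal $T$ containing no curve.

*Proof.* For a 2-valued input $\xi$, the assignment $D(\xi)$ is a solution. Let $\omega$ be a solution for $\alpha\subseteq\xi$.

If $C(\alpha,\omega)=\mathbf t$, every 2-valued extension $w$ of $\omega$ has $C(\xi,w)=\mathbf t$, and so equals $D(\xi)$. If $C(\alpha,\omega)\neq\mathbf t$, the equation shows that a defined value of $w_b$ equals $D_b(\alpha)$, and hence $D_b(\xi)$. In both cases $\omega\subseteq D(\xi)$, so Lemma 6 applies.

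On $\alpha_{G_w}$, the assignment $w$ makes $C$ true and is a solution. On a transversal containing no curve, $C$ is false for every 2-valued assignment to $W$. ∎

#### A lower bound for descending networks

We use Razborov's approximation method [16] on graphs of polynomials, as in the treatment of Andreev's function by Alon and Boppana [1]. The probabilistic closure follows Rossman [17] and Cavalar, Kumar and Rossman [2].

Two additions are needed. First, rejected inputs must be consistent, so their points cannot be sampled independently. We handle this by a comparison in the style of McDiarmid [12]. Second, the bound must not deteriorate with the number of rounds. Step 2 below ensures this, and it is what yields the exact base 2.

**Lemma 16.** Let $R=36cdk$. A descending network that accepts every $\alpha_{G_w}$, and rejects $\alpha_T$ for every transversal $T$ containing no curve, has at least
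$$\tfrac12\big(q/(4R^2)\big)^d\ \ge\ \tfrac12\,2^{(1-7\varepsilon/8)k}$$
nodes.

*Proof.* The displayed inequality holds for large $r$, because $4R^2=O(k^6)=O(q^{3\varepsilon/4}r^6)$.

Call a thin set *small* if it has fewer than $d$ points. There are at most $q^{2d}=2^{2k}$ small sets. A family of sets *covers* a set $Z$ if one of its members is contained in $Z$. Let $T$ be a uniformly random transversal. A family $\mathcal A$ of small sets is *closed* if it contains every small set $S$ with
$$\Pr[\mathcal A\text{ does not cover }T\mid S\subseteq T]\le2^{-9k}.$$

A closed family contains all small supersets of its members. Intersections of closed families are closed. The least closed family containing $\mathcal A$, written $\mathrm{cl}(\mathcal A)$, is obtained by adding such sets $S$ one at a time. Consequently
$$\Pr[\mathrm{cl}(\mathcal A)\text{ covers }T\text{ and }\mathcal A\text{ does not}]\le2^{2k}2^{-9k}=2^{-7k}.\tag{1}$$

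*Step 1. In a closed family $\mathcal A$, a set $S$ is contained in at most $R^{j-|S|}$ minimal members of size $j$.*

Otherwise, fix $j$ and take an inclusion-maximal $S$ violating the bound. It is a proper subset of a minimal member, so it is small and $S\notin\mathcal A$. Let $\mathcal L$ consist of the sets $B\setminus S$, where $B\supseteq S$ is a minimal member of size $j$. These sets have size $m=j-|S|<d$ and avoid the cells of $S$. By maximality of $S$, each non-empty set $Y$ lies in at most $R^{-|Y|}|\mathcal L|$ of them.

First choose all points independently with probability $1/c$. In Theorem 10 we have $\mu=|\mathcal L|c^{-m}$. Grouping pairs by their intersection gives
$$\Delta\le\mu^2\sum_{i=1}^m\binom mi(c/R)^i\le\mu^2\big(e^{cd/R}-1\big)\le2\mu^2cd/R.$$
So $\mathcal L$ fails to cover the chosen set with probability at most $e^{-R/(4cd)}=e^{-9k}$.

Now, one cell at a time, replace the independent choices by a single uniform point. Condition on the choices in the other cells. Since the members of $\mathcal L$ are thin, either covering already holds, or it holds exactly when a point of some subset $E$ of the current cell is chosen. The probability of the latter changes from $1-(1-1/c)^{|E|}$ to $|E|/c$, which is no smaller.

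Hence $\mathcal L$ fails to cover $T$ with probability at most $2^{-9k}$. This event is independent of $S\subseteq T$. Closedness gives $S\in\mathcal A$, a contradiction.

*Step 2. Along a decreasing sequence of closed families, at most $(2R)^d$ different sets ever occur as minimal members.*

Prepend the family of all small sets, whose only minimal member is $\emptyset$. When a non-empty set first becomes minimal, it properly contains a minimal member $B$ of the preceding family. Choose one such $B$ as its parent. This $B$ leaves the family at that very step, and it leaves only once. So all children of $B$ are minimal members of one closed family. By Step 1, at most $R^i$ of them have size $|B|+i$.

A positive integer $j$ is an ordered sum of positive integers in $2^{j-1}$ ways. Thus at most $2^{j-1}R^j$ sets of size $j$ occur. Summing over $1\le j<d$ and adding $\emptyset$ proves the claim.

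*Step 3. Running the network on closed families.*

Let the network have $s$ nodes. We may assume that $s\le2^k$. Interpret its nodes as follows.

- An input literal $\ell$ carries the closure of the family of singletons $\{p\}$ with $\ell\in\alpha_{\{p\}}$.
- The constant 0 carries the empty family. The constant 1, and each register in the first round, carries all small sets.
- An $\wedge$ gate takes the intersection, and an $\vee$ gate takes the closure of the union.

These operations are monotone. In each round, compute the least solution by starting from empty families at the gates and updating one gate at a time. Then update the registers. At each node, the families at the ends of successive rounds form a decreasing sequence.

A round has at most $s2^{2k}\le2^{3k}$ updates that change a family. After at most $2^{3k}+1$ rounds, the same round repeats forever. So at most $2^{6k+1}$ closure operations matter. Call a transversal *spoiled* if it is newly covered in one of them. By (1), this has probability at most $2^{1-k}$.

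Let $T$ be unspoiled. If the family at a node covers $T$ at some moment of round $t$, then that node is 1 in round $t$ of the Boolean run on $\alpha_T$. This follows by induction on rounds and updates: an intersection covers $T$ only if both families do, and a closure covers $T$ only if its argument does.

A random transversal contains a curve with probability at most $2^kc^{-q}<1/2$. So some unspoiled transversal is rejected. Hence the final family at the output does not contain $\emptyset$. By Step 1, and since $q\ge3R$, the number of curves that this family covers is at most
$$\sum_{j=1}^{d-1}R^jq^{d-j}\le q^d/2.\tag{2}$$

*Step 4. Counting the remaining curves.*

Call a curve *lost* if, at the end of some round, it is covered at both predecessors of an $\wedge$ gate but not at the gate. The curve then contains minimal members $B$ and $B'$ of the two families. The thin set $B\cup B'$ is not small, since it would otherwise belong to both families. So it has at least $d$ points and determines the curve. By Step 2, at most $s(2R)^{2d}$ curves are lost over the whole run.

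Let $G_w$ not be lost. We claim that every node that is 1 in round $t$ on $\alpha_{G_w}$ has a family covering $G_w$ at the end of round $t$. This holds for inputs and constants, and for registers by induction on $t$. The set of covering nodes contains an $\vee$ gate if it contains one predecessor, and an $\wedge$ gate if it contains both. It therefore contains all gates that are 1 in the least solution, which proves the claim.

Every curve is accepted, so every curve is lost or counted in (2). Thus $q^d\le q^d/2+s(2R)^{2d}$, as required. ∎

#### Proof of Theorem 14

Let $P$ consist of $h$ disjoint copies of $P_0$, with checker atoms $y_1,\dots,y_h$. It is determinate and has the stated feedback vertex sets. It has the stated size because $q\le k^{8/\varepsilon}$.

Let $Q$ be a faithful rewriting of size at most $2^{(1-\varepsilon)k}$. Let $U^-$ be a negative feedback vertex set of $\mathrm{dg}(Q)$, which we may assume has no input atom. We construct inputs $\emptyset=\beta_0\subseteq\dots\subseteq\beta_h$, where $\beta_j$ concerns only the first $j$ copies. By Lemma 1(c), the regular models of the programs $Q[\beta_j]$ increase. We make each step define a new atom of $U^-$, which gives $|U^-|\ge h$.

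Let $M$ be the regular model of $Q[\beta_{j-1}]$. Let $V$ consist of $U^-$ and the non-input atoms defined in $M$. Then $Q/V$ has no negative cycle. For an input $\theta$ of copy $j$, let $M_\theta$ be the regular model of $Q[\beta_{j-1}\cup\theta]$.

The set $M\cup\theta$ is an input of $Q/V$. By Lemma 2(b), every stable partial model of $(Q/V)[M\cup\theta]$ is admissible for $Q$, and so lies in $M_\theta$. By Lemma 1(c), $(Q/V)[M\cup\theta]$ therefore has a unique regular model $K_\theta$, and
$$K_\theta\subseteq M_\theta.$$
If $M_\theta$ agrees with $M$ on $U^-$, then it agrees with $M$ on $V$. In that case Lemmas 2(a) and 1(c) give $K_\theta=M_\theta$.

Apply Lemma 5 to $Q/V$, fixing all input literals outside copy $j$ according to $M$. We obtain a descending network with $O(|Q|)$ nodes that accepts $\theta$ exactly when $y_j\in K_\theta$. Since $K_\theta\subseteq M_\theta$, Lemma 15 shows that it rejects every transversal containing no curve.

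For large $r$, this network is smaller than the bound of Lemma 16. It must therefore reject some $\theta=\alpha_{G_w}$. For this $\theta$ we have $y_j\in M_\theta\setminus K_\theta$. Hence $M_\theta$ defines an atom of $U^-$ that $M$ leaves undefined. Take $\beta_j=\beta_{j-1}\cup\theta$. ∎

## 5 Conclusion and perspectives

For determinate programs with 3-valued inputs, the graphical conditions of [19] can always be met by rewriting, but not always in polynomial size. Saving one positive feedback atom can cost exponential size. For faithful rewritings the same holds for one negative feedback atom, and the worst-case cost of removing all negative cycles is exponential in $|U^+|$ with base exactly 2.

The hard programs have empty positive bodies and one rule per non-input atom. Through the correspondence of [21], the lower bounds therefore also apply to preferred labellings of argumentation frameworks with 3-valued inputs.

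Undefined inputs are essential to our examples. On 2-valued inputs, the acyclic equations $y=\neg E^-$ and $W=D(X)$ give the same models. Theorem 14 also uses faithfulness, and says nothing about rewritings whose auxiliary atoms admit several regular models.

Two questions remain. Can Theorem 14 be strengthened to force $h$ disjoint negative cycles, as Theorem 12 does for positive ones? How do the costs change when contexts may also feed outputs back into inputs, as in modular programming [14]?
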